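\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\Qb{\mathbf{Q}}
\def\R{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\TT{\mathbb{T}}
\def\Sph{\mathbb{S}}
\def\1{\mathbf{1}}
\def\dd{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Poisson Source Localization from Short Messages.
A Staircase of Minimax Risks.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source on the plane switches on a Poisson signal, which $k$ sensors record
in Poisson noise. Both intensities are constant, known and proportional to
$n$. Each sensor sends one message of $B$ bits to a fusion center, without
feedback, and the coding is arbitrary. We let $k,n\to\infty$ with
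$\ln n=o(k)$ and assume that the limit distribution of the sensors charges no
straight line. If $B\sim\beta\log_2k$ with a non-integer $\beta>1$, then the
minimax mean square error is asymptotically that of the complete records
multiplied by $p_{\lfloor\beta\rfloor}^{-2}$, where the numbers
$p_1<p_2<\dots<1$ are explicit. The risk is thus a step function of the length
of the messages. The accuracy of the complete records is attainable if and
only if $B/\ln k\to\infty$. If $B\to\infty$ and $B\le\log_2k$, then the risk
is of order $(n^2k2^B)^{-1}$.
\end{abstract}

\noindent\textbf{Key words}: Inhomogeneous Poisson process, change-point
problem, source localization, communication constraints, minimax risk,
comparison of experiments.

\section{Introduction}

This work concerns the accuracy with which a Poisson source can be located
when every sensor may report only a few bits. Photon and particle counters
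produce lists of registration times. If the signal has a sharp front, the
position of the source is carried by the events that fall very close to the
arrival times, and a single sensor cannot tell which events these are. We ask
how much of each list a large network has to transmit.

The model is due to Farinetto, Kutoyants and Top \cite{FKT}. They considered
three sensors, intensities of order $n$, and a fusion center that receives the
complete records. By the method of Ibragimov and Khasminskii \cite{IH} they
obtained a minimax bound of order $n^{-2}$ and proved that the Bayesian
estimator attains it. Smooth and cusp-type fronts are treated in \cite{CK} and
\cite{CDK}, and two sources in \cite{CDFK}. In \cite{CK} the source is also
located from estimated arrival times alone, and \cite{FKT} asks how such
two-step procedures behave in the change-point case. We study all procedures
in which a sensor summarizes its record in a message of given length.

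For regular models, estimation from short messages is well developed; see
Zhang et al.\ \cite{ZDJW} and Han et al.\ \cite{HOW}. Barnes et al.\
\cite{BHO} bound the Fisher information of a message through the score of the
original observation. Kipnis and Duchi \cite{KD} study the efficiency of
one-bit estimation of a mean. Cai and Wei \cite{CW} find the minimax rate for
a Gaussian mean under every budget. In dimension one, a single bit per machine
and a logarithmic total overhead preserve the centralized rate. Weiss et al.\
\cite{WKW} estimate a delay between two sensors by transmitting the position
of a maximum. These results do not cover our model, which has no score and in
which $k$ complete records reduce the error by the factor $k$ and not
$\sqrt k$.

We consider signals of constant intensity, one round of messages, and networks
that do not concentrate on straight lines. We show that about $\log_2k$ bits
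per sensor are needed to keep the rate $nk$. The following bits do not change
the leading term of the risk until their number comes within $O(1)$ of
$2\log_2k$. There the risk drops by an explicit factor, and then it stays
constant up to $3\log_2k$, and so on. On the $r$-th step the network is exactly
as accurate as an unconstrained network with intensities multiplied by $p_r$,
where $p_r$ is the probability of identifying the first signal photon with $r$
guesses. The lower bounds hold for all encoders. The matching constructions
require $\ln n=o(k)$. We know of no earlier exact minimax constant for a
change-point model under a bit constraint.

Several ingredients are borrowed. The separation into a coarse and a fine
scale, and the use of periodic codes, follow the pattern of \cite{CW}. The
counting step of Lemma \ref{L3} is a relative of the space bound for
approximate membership testers of Carter et al.\ \cite{CFGMW}. Comparison of
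experiments by Markov kernels and estimation on nets are Le Cam's methods
\cite{LC}. The van Trees inequality is applied to messages as in \cite{BHO}.

\section{Statement of the problem}

The source is at an unknown point $\vartheta$ of a bounded open set
$\Theta\subset\R^2$ and starts to emit at time $0$. The sensors are at known
points $z_1,\dots,z_k$, which may depend on $k$. They observe independent
Poisson processes $X_1,\dots,X_k$ on $[0,T]$ with intensities
\begin{equation}\label{model}
n\Lambda\bigl(t-\tau_j(\vartheta)\bigr),\qquad
\Lambda(s)=\lambda_0+\lambda_1\1_{\{s\ge0\}},\qquad
\tau_j(\vartheta)=\frac{\|z_j-\vartheta\|}{\nu}.
\end{equation}
The constants $\lambda_0,\lambda_1,\nu>0$ are known. We put
$\rho=1+\lambda_1/\lambda_0$ and $\ell=\ln\rho$.

A \emph{protocol with $M$ messages} consists of measurable encoders
\[
Y_j=\Phi_j(X_j,\Xi)\in\{1,\dots,M\},\qquad j=1,\dots,k,
\]
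and an estimator $\bar\vartheta=\bar\vartheta(Y_1,\dots,Y_k,\Xi)$. The random
element $\Xi$ is independent of the observations and its law does not depend
on $\vartheta$. It covers both shared and private randomization. Messages of
$B$ bits correspond to $M=2^B$. For a nonempty open set $U\subset\Theta$ let
\[
\mathcal R_k(U)=\inf\ \sup_{\vartheta\in U}
\Ex_\vartheta\|\bar\vartheta-\vartheta\|^2 ,
\]
where the infimum is over all protocols with $M$ messages. Throughout the
paper $k\to\infty$, $n=n_k\to\infty$ and $M=M_k$. Under the conditions of the
next section, and for $\ln n=o(k)$, we distinguish three cases.

\medskip\noindent
{\bf \textbullet\ Short messages.} If $M\to\infty$ and $M=O(k)$, the risk is
of order $(n^2kM)^{-1}$.

\medskip\noindent
{\bf \textbullet\ Logarithmic messages.} If $M/k^r\to\infty$ and
$M/k^{r+1}\to0$ for an integer $r\ge1$, the risk is of order $(nk)^{-2}$, with
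a constant that depends on $M$ only through $r$. This is our main case.

\medskip\noindent
{\bf \textbullet\ Long messages.} If $\ln M/\ln k\to\infty$, the constraint
has no effect on the leading term of the risk.

\section{Main results}

Conditions $\mathcal J$:
\begin{description}
\item[$\mathcal J_1$.] {\it The sensors belong to a fixed compact set
$\mathbb D$, and $0<\|z-\vartheta\|<\nu T$ for all $z\in\mathbb D$,
$\vartheta\in\overline\Theta$.}
\item[$\mathcal J_2$.] {\it The measures $k^{-1}\sum_j\delta_{z_j}$ converge
weakly to a measure $\mu$ that gives mass zero to every straight line.}
\end{description}
For example, the sensors may be equally spaced on a circle around
$\overline\Theta$, with $T$ large enough.

We first describe the limit experiment. For $\vartheta\in\overline\Theta$ let
$\sigma=\sigma_\vartheta$ be the image of $\mu$ on the unit circle $\Sph$
under $z\mapsto(z-\vartheta)/\|z-\vartheta\|$, and let $m_j(\vartheta)$ be the
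image of $z_j$. By $\mathcal J_2$ the measure $\sigma$ has no atoms. For $p>0$
the experiment $\mathcal E_p(\vartheta)$ consists in observing a Poisson
process $\xi$ on $\Sph\times\R$ with intensity measure
\[
p\,\Lambda\bigl(s+\langle m,u\rangle/\nu\bigr)\,\sigma(\mathrm dm)\dd s,
\]
where $u\in\R^2$ is unknown. Its likelihood ratio $Z_p(u)$ with respect to
$u=0$ is given by
\begin{align*}
\ln Z_p(u)&=\ell\,\xi\{-\langle m,u\rangle/\nu\le s<0\}
-\ell\,\xi\{0\le s<-\langle m,u\rangle/\nu\}\\
&\qquad-\frac{p\lambda_1}{\nu}\int\langle m,u\rangle\,\sigma(\mathrm dm).
\end{align*}
Under $u=0$ we set
\[
\tilde\zeta=\frac{\int_{\R^2}uZ_1(u)\dd u}{\int_{\R^2}Z_1(u)\dd u},
\qquad V(\vartheta)=\Ex\|\tilde\zeta\|^2 .
\]
With three unit atoms in place of $\sigma$ this is the constant of \cite{FKT}.
The function $V$ is finite, positive and continuous (Lemma \ref{L1}).

Next let $\Gamma_1<\Gamma_2<\dots$ and $\Gamma_1'<\Gamma_2'<\dots$ be the
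events of two independent Poisson processes of unit rate on $(0,\infty)$. Put
\begin{equation}\label{N}
N=\#\{i:(1-\rho^{-1})\Gamma_i>i\ell\}+\#\{i:(\rho-1)\Gamma_i'<i\ell\},
\qquad p_r=\Pb(N<r).
\end{equation}
Since $1-\rho^{-1}<\ell<\rho-1$, the variable $N$ is finite and $p_r\to1$. In
Section 5 we compute these numbers and check that $0<p_1<p_2<\dots<1$.

We begin with the lower bound.

\begin{theorem}\label{T1}
Assume $\mathcal J$, and let $M=o(k^{r+1})$ for an integer $r\ge1$. Then for
every open $U\subset\Theta$ and every $\vartheta_0\in U$
\begin{equation}\label{lb}
\liminf_{k\to\infty}\,(nk)^2\,\mathcal R_k(U)\ge\frac{V(\vartheta_0)}{p_r^2}.
\end{equation}
For estimators based on the complete records the same bound holds with $1$ in
place of $p_r$.
\end{theorem}

\begin{definition}
A sequence of protocols with $M=o(k^{r+1})$ messages is asymptotically
efficient at level $r$ if for every $\vartheta_0\in\Theta$
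\[
\lim_{\delta\to0}\ \limsup_{k\to\infty}\
\sup_{\|\vartheta-\vartheta_0\|<\delta}
(nk)^2\,\Ex_\vartheta\|\bar\vartheta-\vartheta\|^2=\frac{V(\vartheta_0)}{p_r^2}.
\]
\end{definition}

The bound \eqref{lb} is reached with far fewer messages than it permits.

\begin{theorem}\label{T2}
Assume $\mathcal J$ and $\ln n=o(k)$, and let $M/k^r\to\infty$ for an integer
$r\ge1$. Then there are non-randomized protocols with $M$ messages whose
estimators $\tilde\vartheta$ satisfy
\[
\limsup_{k\to\infty}\ \sup_{\vartheta\in\Theta}
\Bigl[(nk)^2\,\Ex_\vartheta\|\tilde\vartheta-\vartheta\|^2
-\frac{V(\vartheta)}{p_r^2}\Bigr]\le0 .
\]
If also $M=o(k^{r+1})$, they are asymptotically efficient at level $r$.
\end{theorem}

\begin{corollary}\label{C1}
Assume $\mathcal J$ and $\ln n=o(k)$, and let $U\subset\Theta$ be open and
nonempty. If $M/k^r\to\infty$ and $M/k^{r+1}\to0$ for an integer $r\ge1$, then
\[
\lim_{k\to\infty}(nk)^2\,\mathcal R_k(U)=p_r^{-2}\,\sup_UV .
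\]
For the complete records the corresponding limit is $\sup_UV$. Moreover,
$(nk)^2\mathcal R_k(U)\to\sup_UV$ if and only if $\ln M/\ln k\to\infty$.
\end{corollary}

The first assertion combines the two theorems. For the complete records, or if
$\ln M/\ln k\to\infty$, Theorem \ref{T2} applies with every $r$. If
$\ln M/\ln k$ is bounded along a subsequence, then Theorem \ref{T1} applies
along it with some $r$, and $p_r<1$. This proves the corollary.

The last theorem describes the risk before the first step.

\begin{theorem}\label{T3}
Assume $\mathcal J$, and let $U\subset\Theta$ be open and nonempty. Then
$\liminf n^2kM\,\mathcal R_k(U)>0$. If in addition $\ln n=o(k)$, $M\to\infty$
and $M=O(k)$, then $\limsup n^2kM\,\mathcal R_k(U)<\infty$.
\end{theorem}

The proof of Theorem \ref{T1} has three steps. The likelihood of a message, as
a function of the arrival time, can increase only slowly. It therefore has
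sharp drops only on a set of length $O(1/(nk))$. With $o(k^{r+1})$ such sets
one can hardly ever cover $r+1$ events of the record, so a message points at
no more than $r$ events (Lemma \ref{L3}). This bounds the useful part of a
message on average over the arrival time. An encoder may still favour some
arrival times, but sensors in different directions cannot favour the same
positions of the source (Lemma \ref{L4}). Finally, the messages can be
simulated from the events at which they point (Lemma \ref{L5}).

\section{Proofs}

We choose the units so that $\lambda_1=\nu=1$ and write $a=\lambda_0$,
$b=a+1$, so that $\rho=b/a$. We also multiply all times by $n$. The record of
a sensor becomes a Poisson process $X$ on $[0,nT]$ with intensity
$\Lambda(x-t)$, where $t=t_j(\vartheta)=n\|z_j-\vartheta\|$. We denote its law
by $P_t$ and treat $X$ both as a counting measure and as a set of events. By
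$\mathcal J_1$ there is $c_*>0$ such that all $t_j(\vartheta)$ lie in
$\TT=[c_*n,(T-c_*)n]$, at distance at least $c_*n$ from its ends. The letters
$c,C$ denote positive constants that do not depend on $k$, $\vartheta$ or the
encoders, and $\BB_R$ is the disc of radius $R$ centered at $0$.

The density of $P_t$ with respect to $P_0$ is
\begin{equation}\label{w}
w_X(t)=e^{t}\rho^{-X[0,t)} .
\end{equation}
In particular
\begin{equation}\label{mono}
e^{-s}P_s\ge e^{-t}P_t\qquad\text{for }s\le t .
\end{equation}
We call $w_X(x)$ the \emph{weight} of an event $x\in X$. Note that
$w_{X+\delta_x}(x)=w_X(x)$. Writing $X$ as the sum of noise and signal and
conditioning on the first signal event, we get
\begin{equation}\label{first}
P_t(\cdot)=\int_t^{nT}e^{t-x}P_x(X+\delta_x\in\cdot)\dd x
+e^{t-nT}P_{nT}(\cdot).
\end{equation}
We shall use the Mecke formula \cite[Theorem 4.1]{LP}: for measurable $F\ge0$
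\begin{equation}\label{mecke}
E_t\sum_{x\in X}F(x,X)=\int E_tF(x,X+\delta_x)\,\Lambda(x-t)\dd x .
\end{equation}

Let $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and
$d_H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. Recall that
$d_{TV}^2\le d_H^2\le2d_{TV}$ and that $d_H^2$ is subadditive on products. The
total variation between two Poisson laws is at most the $L^1$ distance between
their intensities. Thus $d_{TV}(P_s,P_t)\le|s-t|$. We also need the following
fact.
\begin{description}
\item[(P)] {\it Let $G$ be a subset of the events of $X$ in a fixed interval
of length $h\le1$, selected by any measurable rule. Then the law of $G$ is
within $Ch^2$ in total variation of the Poisson law with the same intensity.}
\end{description}
Indeed, both processes have second factorial moment at most $(bh)^2$. So for
both of them two or more points occur with probability $O(h^2)$, and the
density of one-point configurations differs from the intensity by $O(h^2)$ in
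$L^1$.

\begin{lemma}\label{L1}
The function $V$ is finite, positive and continuous on $\overline\Theta$. Fix
$p>0$ and let $F_R$ be the posterior mean of $u$ in $\mathcal E_p(\vartheta)$
for the uniform prior on $\BB_R$. Then
\[
\lim_{R\to\infty}\ \sup_{\vartheta\in\overline\Theta}\
\sup_{\|u\|\le R-\sqrt R}
\bigl|\Ex_u\|F_R-u\|^2-p^{-2}V(\vartheta)\bigr|=0 .
\]
\end{lemma}
{\bf Proof.} We work under $u=0$. With $\gamma=(\sqrt b-\sqrt a)^2/2$,
\[
\Ex Z_p^{1/2}(u)=\exp\Bigl\{-p\gamma\int|\langle m,u\rangle|\,
\sigma(\mathrm dm)\Bigr\}\le e^{-c\|u\|},
\]
because the integral is positive and continuous in
$(\vartheta,u)\in\overline\Theta\times\Sph$. For $g\in\mathbb Z^2$ let $Q_g$
be the unit square centered at $g$ and $I_g=\int_{Q_g}Z_p$. On $Q_g$ we have
$|\ln Z_p(u)-\ln Z_p(g)|\le p+\ell N_g$, where
$N_g=\xi\{|s+\langle m,g\rangle|\le1\}$ is a Poisson variable with mean at
most $2pb$. Hence $I_g/I_0\le Z_p(g)e^{2p}\rho^{N_g+N_0}$, and the
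Cauchy--Schwarz inequality gives $\Ex(I_g/I_0)^{1/4}\le Ce^{-c\|g\|}$.

So $Z_p$ is almost surely integrable. The probability measure $\Pi$ with
density proportional to $Z_p$ satisfies $\Pi(Q_g)\le\min(1,I_g/I_0)$, whence
$\Ex\,\Pi(Q_g)\le Ce^{-c\|g\|}$. Its mean $\zeta$ is therefore square
integrable. The fields $Z_p(u)$ and $Z_1(pu)$ have the same law, so $\zeta$ is
distributed as $\tilde\zeta/p$.

The map $(m,s)\mapsto(m,s+\langle m,u\rangle)$ shows that, under $u$, the
error $F_R-u$ is distributed as the mean $\zeta_A$ of $\Pi$ conditioned on
$A=\BB_R-u$. Here $\BB_{\sqrt R}\subset A\subset\BB_{2R}$ and
$\zeta-\zeta_A=\int_{A^c}(v-\zeta_A)\,\Pi(\mathrm dv)$. Thus
\[
\Ex\|\zeta-\zeta_A\|^2\le\Ex\int_{\|v\|\ge\sqrt R}(\|v\|+2R)^2\,
\Pi(\mathrm dv)\longrightarrow0
\]
uniformly, which gives the stated limit.

Explicitly, $F_R=F_R(\xi,\sigma)$ is the mean of the density on $\BB_R$
proportional to
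\begin{equation}\label{FR}
\rho^{\,\xi\{-\langle m,u\rangle\le s\le R\}}
\exp\Bigl\{-p\int\langle m,u\rangle\,\sigma(\mathrm dm)\Bigr\}.
\end{equation}
It is bounded and involves only the points of $\xi$ in $\Sph\times[-R,R]$. By
dominated convergence it is continuous in these points and in $\sigma$. Hence
$\Ex_0\|F_R\|^2$ is continuous in $\vartheta$, and so is its uniform limit
$p^{-2}V$. Finally, if $V(\vartheta)=0$, then the statistic $\zeta$ equals $u$
almost surely under every $u$. This is impossible, because the laws of $\xi$
are mutually absolutely continuous. \hfill$\square$

\medskip
Let $\mathcal L_r(X)$ be the set of the $r$ heaviest events of $X$, or all of
$X$ if it has fewer events. Ties are broken by time. By \eqref{mecke} the
intensity of $\mathcal L_r(X)$ under $P_t$ is $\Lambda(x-t)\psi_t(x)$, where
\[
\psi_t(x)=P_t\bigl(x\in\mathcal L_r(X+\delta_x)\bigr).
\]

\begin{lemma}\label{L2}
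Let $x$ belong to an interval $I\subset[0,nT]$. The $P_x$-probability that $x$
is one of the $r$ heaviest events of $X+\delta_x$ in $I$ depends only on the
distances from $x$ to the ends of $I$, and it tends to $p_r$ when both tend to
infinity. Moreover, uniformly in $t\in\TT$ and $x\in[0,nT]$,
\begin{equation}\label{psi}
|\psi_t(x)-p_r|\le|x-t|+o(1),\qquad\psi_t(x)\le Ce^{-c|x-t|}.
\end{equation}
\end{lemma}
{\bf Proof.} Under $P_x$ the events of $X$ are those points $x+\Gamma_i/b$ and
$x-\Gamma_i'/a$ that fall in $[0,nT]$. Their weights in $X+\delta_x$, divided
by the weight of $x$, are $e^{\Gamma_i/b}\rho^{-i}$ and
$e^{-\Gamma_i'/a}\rho^{i}$. Since $1/b=1-\rho^{-1}$ and $1/a=\rho-1$, exactly
$N$ of these ratios exceed $1$. This proves the first assertion. Together with
$|\psi_t(x)-\psi_x(x)|\le|x-t|$ it gives the first bound in \eqref{psi}, which
is trivial for $|x-t|\ge1$.

Outside an event of $P_t$-probability at most $Ce^{-cn}\le Ce^{-c|x-t|/T}$,
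the record $X$ has at least $r$ events after $t$. The first $r$ of them have
weights at least $\rho^{-r}w_X(t)$ in $X+\delta_x$. Then
$x\in\mathcal L_r(X+\delta_x)$ implies $w_X(x)\ge\rho^{-r}w_X(t)$. The
probability of this inequality is at most
\[
\rho^{r/2}E_t\bigl(w_X(x)/w_X(t)\bigr)^{1/2}=\rho^{r/2}e^{-\gamma|x-t|}.
\]
This gives the second bound. \hfill$\square$

\medskip
Consider now a non-randomized encoder $\Phi$ with at most $M$ values, and put
\[
f_t(y)=P_t\bigl(\Phi(X)=y\bigr),\qquad
\bar f_x(y)=P_x\bigl(\Phi(X+\delta_x)=y\bigr).
\]
The laws $P_t$ are equivalent. After changing $\Phi$ on a null set we may
therefore suppose that $f_t(y)>0$ for all $t$ and all values $y$ of $\Phi$.
Define the \emph{drop} of $y$ on $[s,t]$ by
\[
D_y(s,t)=\ln\frac{e^{-s}f_s(y)}{e^{-t}f_t(y)} .
\]
By \eqref{mono} it is the increment of a non-decreasing function. Fix
$R,\eta>0$ and put
\begin{gather*}
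h=R/k,\qquad S_y=\{x\in\TT: D_y(x-2h,x+2h)>\eta\},\\
q(x)=P_x\bigl(x\in S_{\Phi(X+\delta_x)}\bigr).
\end{gather*}
Thus $q(x)$ is the probability that the message points at the first signal
event, given that this event is at $x$.

\begin{lemma}\label{L3}
Let $M=o(k^{r+1})$ and $p>p_r$. There is $H>0$ such that for all large $k$ and
all encoders
\begin{equation}\label{avg}
\int_Iq(x)\dd x\le pH\qquad\text{for every interval $I\subset\TT$ of length $H$.}
\end{equation}
\end{lemma}
{\bf Proof.} Write $I=[s+1,t-1]$ and $D_y=D_y(s,t)$. For $2h\le1$,
monotonicity gives $\int_ID_y(x-2h,x+2h)\dd x\le4hD_y$. Hence the Lebesgue
measure of $S_y\cap I$ satisfies
\begin{equation}\label{size}
|S_y\cap I|\le4hD_y/\eta .
\end{equation}
Let $\Qb$ be the measure of total mass $H$ on pairs $(x,X')$ under which $x$
has Lebesgue measure on $I$ and $X'=X+\delta_x$ with $X\sim P_x$. Put
$Y=\Phi(X')$. Then $\int_Iq=\Qb(x\in S_Y)$. We fix $D>0$ and cover the event
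$\{x\in S_Y\}$ by three events.

The first is $\{D_Y>D\}$. By \eqref{first}, $\Qb(Y=y)\le e^{H+1}f_s(y)$. The
Kullback--Leibler divergence does not increase under $\Phi$, so
\[
\sum_yf_s(y)D_y\le t-s+E_s\ln\frac{w_X(s)}{w_X(t)}=(H+2)b\ell .
\]
Therefore $\Qb(D_Y>D)\le e^{H+1}(H+2)b\ell/D$.

The second event is that $D_Y\le D$, $x\in S_Y$, and $X'$ has more than $r$
events in $S_Y\cap I$. By \eqref{size} its measure is at most
\[
\sum_{y:\,D_y\le D}\int_{S_y\cap I}P_x\bigl(X(S_y\cap I)\ge r\bigr)\dd x
\le Mb^r\Bigl(\frac{4RD}{\eta k}\Bigr)^{r+1}\longrightarrow0 .
\]

For the third event let $\mathcal S(X')=X'\cap S_{\Phi(X')}\cap I$ if this set
has at most $r$ elements, and $\mathcal S(X')=\emptyset$ otherwise. By
\eqref{w} and \eqref{mecke},
\[
\Qb\bigl(x\in\mathcal S(X')\bigr)=\frac1b\,E_0\sum_{x\in\mathcal S(X)}w_X(x).
\]
This identity holds for every rule $\mathcal S$ that selects at most $r$
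events in $I$. Its right side is largest when the $r$ heaviest events are
selected. By Lemma \ref{L2} the left side then depends only on $H$ and equals
$H(p_r+o(1))$ as $H\to\infty$. It remains to choose $H$, then $D$, and then
$k$ large. \hfill$\square$

\medskip
The bound \eqref{avg} allows $q$ to be close to $1$ on a part of the time
axis. The geometry of the network removes this freedom.

\begin{lemma}\label{L4}
Fix $\vartheta_0\in\Theta$, $p$ and $H$. Let $v$ be uniform on $\BB_L$ and
$t_j^v=t_j(\vartheta_0+v/n)$. Then
\[
\lim_{L\to\infty}\ \limsup_{k\to\infty}\ \sup\
\Ex\Bigl(\frac1k\sum_{j\in J}\bigl[q_j(t_j^v+s)-p\bigr]\Bigr)_+=0,
\]
where the supremum is over $|s|\le1$, all $J\subset\{1,\dots,k\}$, and all
measurable functions $q_j:\TT\to[0,1]$ that satisfy \eqref{avg}.
\end{lemma}
{\bf Proof.} Cut $\TT$ into consecutive intervals of length $H$; an incomplete
last interval is not visited for large $k$. Let $\chi_j$ be $q_j$ minus its
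average on each of them. Then $q_j-p\le\chi_j$ and $|\chi_j|\le1$, and the
integral of $\chi_j$ over any interval is at most $2H$ in absolute value.

Write $m_j=m_j(\vartheta_0)$ and consider a pair with
$|\det(m_i,m_j)|>\varepsilon$. For fixed $L$ the map $v\mapsto(t_i^v,t_j^v)$
is within $O(1/n)$, in $C^1(\BB_L)$, of the invertible affine map
\[
v\mapsto\bigl(t_i^0-\langle m_i,v\rangle,\ t_j^0-\langle m_j,v\rangle\bigr).
\]
It is thus injective for large $k$. By the change of variables formula, the
images of the uniform law under the two maps are at total variation distance
$o(1)$, uniformly over such pairs. For the affine map we integrate first along
the chords of $\BB_L$ orthogonal to $m_j$. On a chord the second coordinate is
constant and the first moves with constant speed greater than $\varepsilon$.
Therefore
\[
\bigl|\Ex\,\chi_i(t_i^v+s)\chi_j(t_j^v+s)\bigr|
\le\frac{2L}{\pi L^2}\cdot\frac{2H}{\varepsilon}+o(1).
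\]
For the other pairs we bound this expectation by $1$. By $\mathcal J_2$,
\[
\limsup_{k\to\infty}\ \sup\ \Ex\Bigl(\frac1k\sum_{j\in J}\chi_j(t_j^v+s)\Bigr)^2
\le\frac{4H}{\pi\varepsilon L}
+\sigma\otimes\sigma\{|\det(m,m')|\le\varepsilon\}.
\]
Let $L\to\infty$ and then $\varepsilon\to0$. The last term vanishes in the
limit because $\sigma$ has no atoms. \hfill$\square$

\begin{lemma}\label{L5}
Let $W=[t-h,t+h]\subset\TT$ with $2h\le1$. There is a Markov kernel, not
depending on $\theta\in W$, that transforms a Poisson process on $W$ with
intensity $q(x)\Lambda(x-\theta)$ into a message whose law $f'_\theta$
satisfies
\[
d_H^2(f_\theta',f_\theta)\le Ch(\eta+h),\qquad\theta\in W .
\]
The constant $C$ depends only on $a$.
\end{lemma}
{\bf Proof.} Let $\mathcal Y=\{y:D_y(t-h,t+h)>\eta\}$ and $Y=\Phi(X)$, where
$X\sim P_\theta$. Put $G=X\cap W$ if $Y\in\mathcal Y$, and $G=\emptyset$
otherwise. We first simulate $Y$ from $G$.

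The part $X^\circ$ of the record outside $W$ is independent of $X\cap W$, and
its law does not depend on $\theta$. Given $G=g\ne\emptyset$, the message is
distributed as $\Phi(X^\circ+g)$ conditioned to lie in $\mathcal Y$. This law
is free of $\theta$, so in this case the simulation is exact.

Now let $f^\emptyset_\theta(y)=P_\theta(Y=y,G=\emptyset)$. It equals
$f_\theta(y)$ for $y\notin\mathcal Y$, and
$P_\theta(X(W)=0)\,P_t(\Phi(X^\circ)=y)$ for $y\in\mathcal Y$. In both cases
\[
e^{-\eta-h}f^\emptyset_t(y)\le f^\emptyset_\theta(y)\le
e^{\eta+h}f^\emptyset_t(y).
\]
Also $\sum_y|f^\emptyset_\theta(y)-f^\emptyset_t(y)|\le
2d_{TV}(P_\theta,P_t)\le2h$. The inequality
$(\sqrt x-\sqrt y)^2\le\frac14|x-y|\,|\ln(x/y)|$ gives
\[
\Bigl\|\sqrt{f^\emptyset_\theta}-\sqrt{f^\emptyset_t}\Bigr\|_2^2
\le\tfrac12h(\eta+h).
\]
When $G=\emptyset$ we draw the message from the normalized $f^\emptyset_t$.
This replaces $\sqrt{f^\emptyset_\theta}$ by the multiple of
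$\sqrt{f^\emptyset_t}$ that has the same Euclidean norm, which at most doubles
the last distance. So the squared Hellinger error of the simulation from $G$
is at most $2h(\eta+h)$.

It remains to simulate $G$. By \eqref{mecke} its intensity is
$\Lambda(x-\theta)P_\theta(\Phi(X+\delta_x)\in\mathcal Y)$. This differs by at
most $2hb$ from $\Lambda(x-\theta)\kappa(x)$, where
$\kappa(x)=P_x(\Phi(X+\delta_x)\in\mathcal Y)$. By (P) the law of $G$ is
within $Ch^2$ in total variation of the Poisson law with intensity
$\kappa(x)\Lambda(x-\theta)$. Since $W\subset S_y$ for $y\in\mathcal Y$, we
have $\kappa\le q$ on $W$. This Poisson law is thus obtained from the given
one by keeping each point with probability $\kappa(x)/q(x)$. The triangle
inequality for $d_H$ completes the proof. \hfill$\square$

\medskip\noindent
{\bf Proof of Theorem \ref{T1}.} Fix $p>p_r$ and $R,\eta,L>0$, and take $H$
from Lemma \ref{L3}. We use the prior
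\[
\vartheta=\vartheta_0+\frac vn+\frac u{nk},
\]
where $v$ and $u$ are independent and uniform on $\BB_L$ and $\BB_R$. For
large $k$ it is supported in $U$. We reveal $v$ to the fusion center and
condition on $\Xi$. It then suffices to bound from below the Bayes risk for
$u$, uniformly over non-randomized encoders. The estimators of $u$ may be
taken with values in $\BB_R$, so the loss is at most $4R^2$.

Fix $v$. Uniformly in $j,u,v$ we have
\[
|t_j(\vartheta)-t_j^v|\le h,\qquad
k\bigl(t_j(\vartheta)-t_j^v\bigr)=-\langle m_j,u\rangle+o(1).
\]
Apply Lemma \ref{L5} to every sensor, with $t=t_j^v$, and put $x=t_j^v+s/k$.
Up to a total variation error $(CR(\eta+h))^{1/2}$, the vector of messages can
be simulated from independent Poisson processes on $[-R,R]$ with intensities
\begin{equation}\label{thin}
k^{-1}q_j(t_j^v+s/k)\,\Lambda\bigl(s+\langle m_j,u\rangle+o(1)\bigr).
\end{equation}

Divide $\Sph$ into finitely many arcs $A$ of length at most $\eta$ and choose
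$e_A\in A$. For $m_j\in A$ replace the last factor of \eqref{thin} by
$\Lambda(s+\langle e_A,u\rangle)$. The total error is at most $R\eta+o(1)$.
The processes belonging to one arc are now obtained by random splitting, with
probabilities free of $u$, from a single Poisson process with intensity
\[
Q_A(s)\Lambda(s+\langle e_A,u\rangle),\qquad
Q_A(s)=\frac1k\sum_{j:\,m_j\in A}q_j(t_j^v+s/k).
\]
Replacing $Q_A$ by $\min(Q_A,p\sigma(A))$ costs at most
\[
\mathrm{err}(v)=b\sum_A\int_{-R}^R\bigl(Q_A(s)-p\sigma(A)\bigr)_+\dd s .
\]
The resulting processes are thinnings of processes with intensities
$p\sigma(A)\Lambda(s+\langle e_A,u\rangle)$. These in turn are jointly within
$pR\eta$ of the projections on the $s$-axis of the restrictions to
$A\times[-R,R]$ of the observation $\xi$ in $\mathcal E_p(\vartheta_0)$.

None of the kernels used depends on $u$. Let $\mathcal B_R$ be the Bayes risk
in $\mathcal E_p(\vartheta_0)$ for the uniform prior on $\BB_R$. The Bayes risk
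given $v$ is then at least
\[
\mathcal B_R-4R^2\bigl[(CR\eta)^{1/2}+(1+p)R\eta+\mathrm{err}(v)+o(1)\bigr].
\]
The proportion of the $m_j$ in $A$ tends to $\sigma(A)$. So by Lemmas \ref{L3}
and \ref{L4}, $\Ex\,\mathrm{err}(v)$ tends to zero, uniformly over the
encoders, when $k\to\infty$ and then $L\to\infty$. Letting $\eta\to0$ we obtain
$\liminf(nk)^2\mathcal R_k(U)\ge\mathcal B_R$. By Lemma \ref{L1},
$\liminf_{R\to\infty}\mathcal B_R\ge p^{-2}V(\vartheta_0)$. Finally let
$p\downarrow p_r$.

If the complete records are available, their restrictions to the windows
$[t_j^v-h,t_j^v+h]$ are sufficient for $u$. These are the processes
\eqref{thin} with $q_j\equiv1$, and the same argument applies with $p=1$.
\hfill$\square$

\medskip
The upper bounds need a preliminary estimator. A sensor cannot always afford
the $\log_2n$ leading bits of its arrival time, so we transmit times modulo a
period. Different periods for different sensors resolve the ambiguity.

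\begin{lemma}\label{L6}
Let $\ln n=o(k)$, $K\to\infty$, $K\le k$ and $\phi=(n\sqrt{kK})^{-1}$. Let the
sets $J\subset\{1,\dots,k\}$ be such that $k^{-1}\sum_{j\in J}\delta_{z_j}$
converges weakly to $\varepsilon\mu$, with $0<\varepsilon\le1$. Then there is
a non-randomized protocol with $K+1$ messages, using only the sensors in $J$,
whose estimator $\vartheta^*\in\Theta$ satisfies, for large $k$,
\[
\sup_{\vartheta\in\Theta}\Ex_\vartheta\|\vartheta^*-\vartheta\|^4\le C\phi^4 .
\]
\end{lemma}
{\bf Proof.} Let $\hat t$ be the heaviest event of the record. Sensor $j$ sends
\[
Y_j=\lfloor K\omega_j\hat t\,\rfloor\bmod K,
\]
or an extra symbol if its record is empty. The frequencies
$\omega_j\in[\omega,2\omega]$ will be chosen below.

If the record is extended to the whole line, the law of large numbers shows
that the weights, normalized at $t$, tend to zero in both directions. A
heaviest event therefore exists, and it lies in $[0,nT]$ with probability
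tending to one. So the law of $\hat t-t$ under $P_t$ converges in total
variation, uniformly in $t\in\TT$, to that of a fixed variable $\hat\tau$. We
fix $\omega\in(0,1/2]$ such that $|\Ex e^{2\pi ix\hat\tau}|\ge1/2$ for
$0\le x\le2\omega$.

Let $f_t$ be the law of $Y_j$, let $t,t'\in\TT$ and $\Delta=|t-t'|$. We claim
that for some $c_0\in(0,1)$ and all large $k$
\begin{align}
d_H^2(f_t,f_{t'})&\ge\tfrac14\sin^2(\pi\omega_j\Delta)-o(1),\label{far}\\
d_H^2(f_t,f_{t'})&\ge c\min(K\Delta^2,\Delta)\qquad\text{if }\Delta\le c_0,
\label{near}\\
\sum_yf_{t'}(y)^2/f_t(y)&\le1+CK\Delta^2\qquad\text{if }\Delta\le1.\label{chi}
\end{align}

The mean of $e^{2\pi iY_j/K}$, taken as $0$ for the extra symbol, is
$e^{2\pi i\omega_jt}\,\Ex e^{2\pi i\omega_j\hat\tau}+o(1)$, uniformly in $t$
and $\omega_j$. Hence $2d_{TV}(f_t,f_{t'})\ge|\sin(\pi\omega_j\Delta)|-o(1)$,
which gives \eqref{far}.

For \eqref{near} let $t<t'$, and let $A$ be the event that $Y_j$ is the code
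of some point of $[t,t']$. We use Lemma \ref{L2} with $r=1$. Summing the
second bound of \eqref{psi} over the periods gives $P_t(A)\le C(\Delta+1/K)$.
By \eqref{mono} the measure $e^\Delta P_t-P_{t'}$ is nonnegative and
$e^\Delta\psi_t\ge\psi_{t'}$. Since $A\supset\{\hat t\in[t,t']\}$, for small
$c_0$ we get
\[
e^\Delta P_t(A)-P_{t'}(A)\ge\int_t^{t'}(be^\Delta\psi_t-a\psi_{t'})\dd x
\ge\int_t^{t'}\psi_{t'}\dd x\ge\frac{p_1\Delta}2 .
\]
For small $c_0$ and large $K$ we also have
$(e^\Delta-1)P_t(A)\le p_1\Delta/4$. Thus $P_t(A)-P_{t'}(A)\ge p_1\Delta/4$,
and \eqref{near} follows from $d_H^2\ge(P_t(A)-P_{t'}(A))^2/(4P_t(A))$.

For $t\le x\le t+1/\omega$ we have $\psi_t(x)\ge e^{t-x}\psi_x(x)\ge c$. So
each of the $K$ ordinary symbols has $f_t(y)\ge c/K$. Moreover
$\sum_y|f_{t'}(y)-f_t(y)|\le2\Delta$, and $f_{t'}/f_t=e^{t'-t}$ at the extra
symbol. This proves \eqref{chi}.

Let $\mathcal G$ be a maximal $\phi$-separated subset of $\Theta$. It has
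$O(\phi^{-2})=e^{o(k)}$ points. For distinct $g,g'\in\mathcal G$ put
$d=n\|g-g'\|$ and $\Delta_j=|t_j(g)-t_j(g')|\le d$. If $l$ is the
perpendicular bisector of $g$ and $g'$, then
\[
\bigl|\,\|z-g\|^2-\|z-g'\|^2\bigr|=2\|g-g'\|\,\mathrm{dist}(z,l),
\]
so $\Delta_j\ge d\,\mathrm{dist}(z_j,l)/T$. There is a fixed width such that,
for large $k$, no strip of this width contains more than half of the sensors
in $J$. Otherwise a limit of ever thinner strips would be a line of positive
$\mu$-measure. Hence $\Delta_j\ge c_1d$ for at least half of the $j\in J$,
where $c_1>0$ is fixed.

Write $\Sigma(g,g')$ for the sum over $j\in J$ of the squared Hellinger
distances between the laws of $Y_j$ under $g$ and $g'$. If $d\le c_0$, then
\eqref{near}, $K\le k$ and $d\sqrt{kK}\ge1$ give
\[
\Sigma(g,g')\ge c\min(kKd^2,kd)\ge c\,\|g-g'\|/\phi .
\]
To treat $d>c_0$, draw the $\omega_j$ independently and uniformly from
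$[\omega,2\omega]$. The mean of $\sin^2(\pi\omega_j\Delta)$ is positive and
continuous for $\Delta>0$, and it tends to $1/2$ at infinity. It is thus
bounded below on $\Delta\ge c_0c_1$. By Hoeffding's inequality,
$\sum_{j\in J}\sin^2(\pi\omega_j\Delta_j)\ge ck$ outside an event of
probability $e^{-c'k}$. There are $e^{o(k)}$ pairs, so one choice of the
frequencies works for all pairs with $d>c_0$. We fix it. By \eqref{far},
$\Sigma(g,g')\ge ck$ for these pairs.

Let $\vartheta^*$ maximize the likelihood of the messages over $\mathcal G$.
Markov's inequality for the square root of the likelihood ratio gives
$\Pb_g(\vartheta^*=g')\le e^{-\Sigma(g,g')/2}$. For $\vartheta\in\Theta$ take
$g\in\mathcal G$ with $\|\vartheta-g\|\le\phi$. By \eqref{chi} the likelihood
ratio of the messages under $\vartheta$ and $g$ has second moment at most
$(1+C/k)^k$ under $g$. By the Cauchy--Schwarz inequality,
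\[
\Pb_\vartheta(\vartheta^*=g')\le C\bigl(e^{-c\|g-g'\|/\phi}+e^{-ck}\bigr).
\]
At most $(2x+1)^2$ points of $\mathcal G$ lie within $x\phi$ of $g$. Summing
over $g'$ we get
$\phi^{-4}\Ex_\vartheta\|\vartheta^*-\vartheta\|^4\le C+C\phi^{-6}e^{-ck}$,
which is bounded. \hfill$\square$

\medskip\noindent
{\bf Proof of Theorem \ref{T2}.} Fix $\varepsilon\in(0,1)$ and $R\ge4$, and
put $p=(1-\varepsilon)p_r$. Choose sets $J$ as in Lemma \ref{L6}. They exist,
since independent selection of the sensors with probability $\varepsilon$
produces such sets almost surely. The sensors in $J$ provide the estimator
$\vartheta^*$ of that lemma with $K=k$.

Put $K'=\lfloor M^{1/r}\rfloor-1$ and $H_k=(K'/k)^{1/2}\to\infty$. A sensor
$j\notin J$ sends the numbers
\[
\lfloor K'x/H_k\rfloor\bmod K',\qquad x\in\mathcal L_r(X_j),
\]
with blanks if it has fewer than $r$ events. This takes at most
$(K'+1)^r\le M$ messages. The fusion center learns each listed event modulo
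$H_k$, with a rounding error at most $H_k/K'=o(1/k)$. It takes the
representative $x'$ of the rounded value nearest to $t_j(\vartheta^*)$ and
forms the point
\[
\bigl(m_j(\vartheta^*),\ k\,(x'-t_j(\vartheta^*))\bigr).
\]
Let $\xi_k$ consist of those points that lie in $\Sph\times[-R,R]$. With $F_R$
defined by \eqref{FR}, the estimator is
\[
\tilde\vartheta=\vartheta^*+\frac{F_R(\xi_k,\sigma_{\vartheta^*})}{nk}.
\]

We condition on $\vartheta^*=g$, which does not affect the sensors outside
$J$, and put $u=nk(\vartheta-g)$. Let $\vartheta$ and $g$ vary with $k$ so that
$g\to g_\infty\in\overline\Theta$, $u\to u_\infty$ and $\|u\|\le R/2$. An event
can contribute to $\xi_k$ only if it is within $(R+1)/k$ of $t_j(g)+iH_k$ for
some integer $i$. By \eqref{psi} the expected number of such listed events
with $i\ne0$, over all sensors, is at most
$C(R+1)\sum_{i\ne0}e^{-c|i|H_k}\to0$.

For $i=0$, in the variable $s=k(x-t_j(g))$, the listed events of sensor $j$
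have intensity
\[
k^{-1}\bigl(p_r+o(1)\bigr)\,
\Lambda\bigl(s+\langle m_j(g),u\rangle+o(1)\bigr),\qquad|s|\le R+1,
\]
again by \eqref{psi}. By (P) and independence their superposition, marked by
the directions $m_j(g)$, is within $O(1/k)$ of a Poisson process. Its
intensity converges weakly to that of $\mathcal E_p(g_\infty)$ with parameter
$u_\infty$. The rounding moves the points by $o(1)$. Hence $\xi_k$ converges
in distribution to the restriction of $\xi$ to $\Sph\times[-R,R]$.

Since $F_R$ is bounded and continuous, the conditional mean of
$(nk)^2\|\tilde\vartheta-\vartheta\|^2$ tends to
$\Ex_{u_\infty}\|F_R-u_\infty\|^2$. By compactness and Lemma \ref{L1}, this
conditional mean is at most $p^{-2}V(\vartheta)+\delta_R+o(1)$, uniformly over
$\vartheta$ and $g$ with $\|u\|\le R/2$, where $\delta_R\to0$ as $R\to\infty$.

If $\|u\|>R/2$, the normalized loss is at most
$(R+\|u\|)^2\le36\|u\|^4/R^2$. By Lemma \ref{L6} this case contributes at most
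$C_\varepsilon/R^2$ to the risk. Therefore
\[
\limsup_{k\to\infty}\ \sup_{\vartheta\in\Theta}
\Bigl[(nk)^2\,\Ex_\vartheta\|\tilde\vartheta-\vartheta\|^2
-\frac{V(\vartheta)}{(1-\varepsilon)^2p_r^2}\Bigr]
\le\delta_R+\frac{C_\varepsilon}{R^2}.
\]
We take $\varepsilon$ small and then $R$ large. As $V$ is bounded, a diagonal
sequence of these protocols has the required property. \hfill$\square$

\medskip\noindent
{\bf Proof of Theorem \ref{T3}.} The upper bound is Lemma \ref{L6} with all
sensors and $K=\min(k,M-1)$.

For the lower bound we may again take non-randomized encoders. By
\eqref{first} the function $f_x(y)$ is Lipschitz in $x$, with derivative
$f_x(y)-\bar f_x(y)$ almost everywhere. So the Fisher information of a message
is
\[
\mathrm I(x)=\sum_y\bar f_x(y)^2/f_x(y)-1 .
\]
Let $I=[t-1,t]\subset\TT$ and $x\in I$. We have
$w_X(x)/w_X(t)\le\rho^{X(I)}$, and the Cauchy--Schwarz inequality gives
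\[
\bar f_x(y)^2\le E_t\bigl[\rho^{2X(I)}(X(I)+1)\bigr]\;
E_t\frac{\1_{\{\Phi(X+\delta_x)=y\}}}{X(I)+1}.
\]
The first factor is a constant. By \eqref{mecke} the integral of the second
over $x\in I$ equals $a^{-1}P_t(\Phi(X)=y,\,X(I)\ge1)\le a^{-1}f_t(y)$. Also
$f_x\ge e^{-1}f_t$ by \eqref{mono}. Summing over $y$ we find
$\int_I\mathrm I(x)\dd x\le CM$.

Take $\vartheta=\vartheta_0+v/n$ with $\vartheta_0\in U$, where $v_1,v_2$ are
independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Each $t_j^v$ has a
bounded density on an interval of length at most $3$, and
$|\partial t_j^v/\partial v_1|\le1$. So the Fisher information of all messages
about $v_1$ has mean at most $CkM$. By the van Trees inequality \cite{GL}, the
Bayes risk is at least the reciprocal of the sum of the mean Fisher
information and the information of the prior, here $\pi^2$. We apply it for
fixed $v_2$ and use Jensen's inequality. This gives
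$n^2\mathcal R_k(U)\ge(CkM+\pi^2)^{-1}$ for large $k$. \hfill$\square$

\section{Numerical values}

The heights of the steps can be computed without simulation. We use a result
of Sparre Andersen and Spitzer (see \cite{Sp} and \cite[XII.7--8]{Fe}). If a
random walk $S_i$ tends to $-\infty$, then the number of $i\ge1$ with $S_i>0$
has generating function $\exp\{\sum_ii^{-1}(z^i-1)\Pb(S_i>0)\}$. For the two
independent walks in \eqref{N} this gives
\[
\Ex z^N=\exp\Bigl\{\sum_{i\ge1}\frac{\alpha_i}{i}(z^i-1)\Bigr\},\qquad
\alpha_i=1-\Pb\Bigl(\frac{i\ell}{\rho-1}\le\Gamma_i\le
\frac{i\ell\rho}{\rho-1}\Bigr).
\]
Differentiating in $z$ we get
\begin{equation}\label{rec}
m\,\Pb(N=m)=\sum_{i=1}^m\alpha_i\,\Pb(N=m-i),\qquad m\ge1 .
\end{equation}

The initial value is elementary. For $S_i=(1-\rho^{-1})\Gamma_i-i\ell$ the
sequence $e^{S_i}$ is a martingale. The overshoot at the first passage above
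$0$ is exponential with mean $1-\rho^{-1}$, so by optional stopping the
passage has probability $1/\rho$. The second count in \eqref{N} is positive
exactly when a risk process with zero capital, premium rate $\rho-1$ and claims
of size $\ell$ at unit rate is ruined. By the classical ruin formula this has
probability $\ell/(\rho-1)$. Hence
\[
p_1=\Bigl(1-\frac1\rho\Bigr)\Bigl(1-\frac{\ell}{\rho-1}\Bigr)
=1-\frac{1+\ln\rho}{\rho}.
\]
By \eqref{rec} every value of $N$ has positive probability, so
$0<p_1<p_2<\dots<1$.

For $\lambda_0=1$ and $\lambda_1=2$, the intensities used in the simulations
of \cite{FKT}, we obtain the following rounded values.
\begin{center}
\begin{tabular}{l|cccc}
$\lim B/\log_2k$ in & $(1,2)$ & $(2,3)$ & $(3,4)$ & $(4,5)$\\ \hline
$p_r$ & 0.300 & 0.485 & 0.611 & 0.701\\
factor $p_r^{-2}$ in the risk & 11.08 & 4.25 & 2.68 & 2.03
\end{tabular}
\end{center}
Thus $1.01\log_2k$ and $1.99\log_2k$ bits per sensor give the same limit risk,
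about eleven times that of the complete records.

\section{Discussions}

Theorem \ref{T1} applies in particular to the two-step procedures proposed in
\cite{FKT}, once the estimated arrival times are written with finitely many
digits. Whatever the local estimator and the fusion rule, if a report takes
$o(k^2)$ values, the minimax constant is at least $p_1^{-2}$ times that of the
complete records.

We have not determined the constant at the critical budgets $M\asymp k^r$. For
$r\ge2$ our theorems place the loss factor between $p_r^{-2}$ and
$p_{r-1}^{-2}$. The exact constant in Theorem \ref{T3} is also open.

The absence of atoms in $\sigma$ is used in Lemma \ref{L4}. If the sensors
form a few clusters, the sensors of one cluster can favour the same arrival
times. Lemmas \ref{L3} and \ref{L5} remain valid in that case, but we do not
know whether such coordination can lower the risk.

Our results concern one round of messages of fixed length. With feedback a
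sensor could be told where to look, and with a bound on the mean length it
could adapt the size of its list to the record. The lower bounds above are not
claimed for these settings. We have also taken the signal to be constant after
its arrival. For the smooth signal shapes of \cite{FKT} we expect the same
staircase, with $\lambda_1$ equal to the size of the jump, but \eqref{mono}
would have to be replaced by an approximate version.

\end{document}
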